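# Splines of half the order and minimax interpolation on regular and jittered grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary process with a bounded $m$-th mean-square derivative is usually interpolated by the spline of degree $2m-1$, which is known to be nearly minimax. It is shown that, for large $m$, the right degree is about $m-1$. On the equidistant grid, for every $m\ge4$, the risk of the spline of degree $m-1$ exceeds the minimax risk by a factor between $1+9^{-m}$ and $1+21\cdot9^{-m}$.

For a periodic grid with bounded, independent and observed jitter, we find the exact asymptotics, as $m\to\infty$, of the minimax risk and of the risks of all splines of odd degree between $m-1$ and $2m-1$. In this limit the usual spline loses the factor $3\sqrt3/4$ on every such grid, while a suitable spline of degree $m+O(1)$ loses nothing. In the same limit, bounded i.i.d. jitter of the equidistant grid, with a standard deviation of $\rho$ steps, multiplies the minimax risk by $\cosh 2\pi\rho$.

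## 1. Introduction

Suppose a centered stationary Gaussian process $f$ is observed at nodes $X_j$, $j\in\mathbb Z$, and all we know about its spectrum is that $\mathbf E[f^{(m)}(x)]^2\le L$. Denote this class of processes by $\mathscr F(m,L)$. For $X_j=jh$, Golubev and Krymova [5, Theorem 3] (see also [6]) showed that

$$r_h(m,L)=\inf_{\bar f}\sup_{f\in\mathscr F(m,L)}\frac1h\int_0^h\mathbf E[f(x)-\bar f(x)]^2dx=\frac L2\Big(\frac h\pi\Big)^{2m}.\tag{1}$$

The *efficiency* of a method is its maximal risk divided by the minimax risk. In [5] it is computed numerically for the spline of order $m$, that is, of degree $2m-1$. For the cubic spline it is about $1.35$.

The order is tied there to the smoothness of the class. This looks natural, because the spline of order $m$ is the interpolant with the smallest $m$-th derivative. Our question is what happens when the two are untied: *which spline is the best one for $\mathscr F(m,L)$, and can it reach the minimax risk?*

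The answer, for large $m$, is that the order should be halved. An informal explanation comes from the hardest frequencies, $\omega=\pi(1+\xi)/h$ with small $\xi$. There a minimax filter has transfer function close to $(1-m\xi)/2$, while the spline of order $k$ has transfer function close to $(1-2k\xi)/2$.

Section 2 gives explicit bounds on the equidistant grid. For instance, the cubic spline is minimax on $\mathscr F(4,L)$ to within $0.4\%$. Sections 3–5 treat periodic grids with bounded independent jitter as $m\to\infty$. On these grids a spline is no longer a convolution, and the minimax risk itself has to be found.

Formula (1) with $m=1$ was extended to multidimensional rectangular grids in [13]. We know of no analogue for irregular grids, although the harm done by jitter to kriging was observed numerically in [1]. Splines of degree $m-1$ are classical in worst-case recovery in the uniform norm [10]. For $L^2$-widths, both degrees $m-1$ and $2m-1$ are optimal [9], so that criterion does not separate them. A similar halving of the exponent occurs in Pinsker's filter for noisy data [11]. Lyubarskii and Madych [8] proved that splines of growing degree recover band-limited functions when the exponentials $e^{iX_j\omega}$ form a Riesz basis. Here we need the sharp size of the error at the edge of the band, and our nodes need not form such a basis or even be separated.

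In what follows $h=1$. For another step all risks are multiplied by $h^{2m}$. We write $\hat v(\omega)=\int v(y)e^{-i\omega y}dy$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

## 2. Efficiency of splines on the equidistant grid

The cardinal spline of degree $m-1$ is $\sum_jK(x-j)f(j)$, where (see [12])

$$\hat K(\omega)=\frac{\hat B(\omega)}{\sum_j\hat B(\omega+2\pi j)},\qquad \hat B(\omega)=\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^m .$$

For odd $m$ its breakpoints lie midway between the nodes.

**Theorem 1** *Let $m\ge4$ and $X_j=j$. The efficiency of the spline of degree $m-1$ on $\mathscr F(m,L)$ lies between $1+9^{-m}$ and $1+21\cdot9^{-m}$.*

*Proof.* By Poisson summation (cf. [2, 5]), the mean error for a process with spectral measure $\mu$ is $\int e\,d\mu$, where

$$e(\omega)=[1-\hat K(\omega)]^2+\sum_{j\ne0}\hat K^2(\omega+2\pi j).$$

By (1), the efficiency is the supremum over $\omega>0$ of the continuous function $\Phi=2e(\omega)(\pi/\omega)^{2m}$.

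Let $\omega=\pi(1+\xi)$ with $|\xi|<1$. Then $\hat K(\omega+2\pi j)=a_j/\sum_ia_i$, where $a_j=(-1)^{jm}(1+\xi+2j)^{-m}$. Put

$$\beta=(1-\xi)^m,\qquad p=p(\xi)=\frac{(1+\xi)^m+(1-\xi)^m}2,\qquad q=(1-\xi^2)^m .$$

Let $c$, $c_2$, $\varepsilon$ be the sums of $a_j$, $a_j^2$, $|a_j|$ over $j\ne0,-1$. Since $a_{-1}=1/\beta$, substitution gives

$$\Phi=\frac{(2+c\beta)^2+(c^2+2c_2)\beta^2}{(2p+cq)^2}.\tag{2}$$

Here $|c|\le\varepsilon$, $c_2\le\varepsilon^2$, $\beta\le2p$, and by convexity in $\xi$

$$\varepsilon=\sum_{n=3,5,\dots}\big[(n+\xi)^{-m}+(n-\xi)^{-m}\big]\le\frac{2\zeta(4)-1}{16}<0.073 .$$

If $p\ge8/7$, then

$$\Phi\le\frac{(7/8+\varepsilon)^2+3\varepsilon^2}{(1-7\varepsilon/16)^2}<1 .$$

If $p\le8/7$, write $p=1+3z^2/8$ with $z\ge0$. From $p-1\ge\binom m2\xi^2$ we get $1-q\le m\xi^2\le z^2/4\le2/21$. Also $p(\xi/n)-1\le(p-1)/9$ for $n\ge3$. Therefore

$$\varepsilon=\sum_{n=3,5,\dots}\frac{2n^{-m}p(\xi/n)}{(1-\xi^2/n^2)^m}\le\frac{192}{187}\cdot162\Big(\frac{\pi^4}{96}-1\Big)3^{-m}<2.45\cdot3^{-m}<0.031 .$$

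Next, $|\beta-q|\le\sqrt{p^2-q}+p-q\le z+z^2$. Hence

$$(2+c\beta)-(2p+cq)\le\varepsilon(z+z^2)-\tfrac34z^2\le\frac{\varepsilon^2}{3-4\varepsilon}\le0.35\,\varepsilon^2 .$$

Since $2+c\beta>0$ and $2p+cq\ge2p-\varepsilon$, formula (2) yields

$$\Phi\le(1+0.18\,\varepsilon^2)^2+3.1\,\varepsilon^2\le1+21\cdot9^{-m}.$$

For $\omega\ge2\pi$, periodicity and $a_0+a_{-1}\ge2$ give $\sum_j|\hat K(\omega+2\pi j)|\le2.073/1.927<1.1$. So $e\le2.1^2$ and $\Phi<1$. This proves the upper bound.

At $\xi=0$ we have $\Phi=1+(c^2+2c_2)/(2+c)^2$, with $c_2\ge2\cdot9^{-m}$ and $|c|\ge2(3^{-m}-5^{-m})\ge3^{-m}$. This proves the lower bound. ∎

For a deterministic function and a uniformly shifted grid, the expected squared $L^2$-error is $(2\pi)^{-1}\int|\hat f|^2e\,d\omega$ [2]. The upper bound therefore also holds for Sobolev's ball in the setting of [5, Theorem 7], where the minimax risk is again (1).

## 3. Splines on irregular grids

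In this section and the next, the nodes $X_j=j+u_j$ are distinct and nonrandom, and

$$|u_j|\le A,\qquad\text{both series }\ \sum_{j\ge1}u_{\pm j}/j\ \text{ converge}.\tag{3}$$

The number $A$ is arbitrary, and the constants $C$ in these two sections depend only on $A$. Given an integer $k\ge1$ and a point $x$, we use throughout the notation

$$\tau=\frac k\pi,\qquad \lambda_k=\frac{\pi^{-2k}}{2\tau},\qquad w=\frac{y-x}\tau,\qquad t=\tau(\omega-\pi).$$

Thus $\omega/\pi=1+t/k$.

Let $\mathscr H_k$ consist of the functions in the Sobolev space $H^k(\mathbb R)$ that vanish at all nodes, and put $\|v\|_k=\|v^{(k)}\|$. The interval $I=[n-A,n+k+A]$ contains $k$ nodes, so $v^{(k-1)}$ has a zero in $I$ for $v\in\mathscr H_k$. The Lagrange remainder formula for $k-1$ of these nodes gives

$$|v(y)|\le\frac{(k+2A)^{k-1/2}}{(k-1)!}\,\|v^{(k)}\|_{L^2(I)},\qquad y\in[n,n+1].$$

Squaring and summing over $n$, we get $\|v\|\le C_0^k\|v\|_k$ with $C_0=C_0(A)$. So $\mathscr H_k$ is a Hilbert space. Let $g_x$ be its reproducing kernel at $x$, and let

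$$\sigma_k^2(x)=g_x(x)=\sup\{v^2(x):\ v\in\mathscr H_k,\ \|v\|_k\le1\}.$$

Hölder's inequality for $\hat v$ gives $\|v^{(k-j)}\|\le C_0^j\|v\|_k$. Hence there is $a=a(A)\in(0,1/2]$ such that, with $D=d/dy$ and for complex $|\epsilon|\le2a$,

$$\|(D+\epsilon/\tau)^kv-v^{(k)}\|\le(e^{\pi C_0|\epsilon|}-1)\|v\|_k\le\tfrac14\|v\|_k,\qquad v\in\mathscr H_k.\tag{4}$$

When $e^{\pm aw}v\in\mathscr H_k$, put $\|v\|_*=\max_{\epsilon=0,\pm a}\|e^{\epsilon w}v\|_k$.

Exponential decay of splines of a fixed order is well known [3]. We need it uniformly in the order, and obtain it by the method of Combes and Thomas [4].

**Lemma 1** *We have $\|g_x\|_*\le3\sigma_k(x)$. Whenever $\|v\|_*$ is defined,*

$$\|e^{a|w|}v^{(k)}\|\le2\|v\|_*,\qquad |v(y)|\le\sigma_k(y)e^{-a|w|}\|v\|_* .$$

*Proof.* On the complexification of $\mathscr H_k$ consider the form

$$Q_\epsilon(v,\varphi)=\int(D-\epsilon/\tau)^kv\ \overline{(D+\bar\epsilon/\tau)^k\varphi}\,dy .$$

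It is a polynomial in $\epsilon$, and by (4), $\operatorname{Re}Q_\epsilon(v,v)\ge\frac7{16}\|v\|_k^2$ for $|\epsilon|<2a$. By the Lax–Milgram lemma there is a unique $g^\epsilon$ with $Q_\epsilon(g^\epsilon,\varphi)=\overline{\varphi(x)}$ for all $\varphi$. It is holomorphic in $\epsilon$, and $\|g^\epsilon\|_k\le3\sigma_k(x)$.

For imaginary $\epsilon$, substitution shows that $g^\epsilon(y)=e^{\epsilon w}g_x(y)$. By analyticity this holds for all $|\epsilon|<2a$, which proves the first claim. The second follows from (4) and the identity $e^{\epsilon w}v^{(k)}=(D-\epsilon/\tau)^k(e^{\epsilon w}v)$. The third is the definition of $\sigma_k(y)$ applied to $e^{\pm aw}v$. ∎

For $f\in H^k(\mathbb R)$, the spline $S_kf$ of order $k$ is the interpolant in $H^k(\mathbb R)$ with the least $\|\cdot\|_k$. It has degree $2k-1$, and $f-S_kf$ is the orthogonal projection of $f$ onto $\mathscr H_k$. Therefore

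$$f(x)-S_kf(x)=\int g_x^{(k)}(y)f^{(k)}(y)\,dy.\tag{5}$$

For a polynomial, or a stationary process with $k$ mean-square derivatives, put $S_kf=\lim_nS_k[\chi(\cdot/n)f]$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. By Lemma 1 the limit exists and satisfies (5). In particular, for a process with spectral measure $\mu$,

$$\mathbf E[f(x)-S_kf(x)]^2=\int\omega^{4k}|\hat g_x(\omega)|^2\mu(d\omega).\tag{6}$$

As in the theory of nonharmonic Fourier series [7], we describe the grid by its generating function

$$G(z)=\sin\pi z\ \lim_{n\to\infty}\prod_{|j|\le n}\frac{z-X_j}{z-j}.$$

It is a real entire function with zeros $X_j$. By Euler's product for the sine it is a limit of polynomials with real zeros, so $|G(y+ib)|$ increases with $|b|$. Put $W(z)=-2ie^{i\pi z}G(z)$ and $W^*(z)=\overline{W(\bar z)}$. Then $G(z)=-\frac i2e^{i\pi z}W^*(z)$.

**Lemma 2** *Let $B=2\pi(A+1)$ and $\operatorname{Im}w>0$. For all real $x$ and all $\tau>0$,*

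$$\left|\frac{W(x+\tau w)}{W(x+i\tau)}\right|^{\pm1}\le\left[\frac{e(1+|w|)^2}{\operatorname{Im}w}\right]^B.\tag{7}$$

*Moreover, $W(x+\tau w)\to1$ as $\tau\to\infty$.*

*Proof.* For $\operatorname{Im}z>0$,

$$\frac{W'(z)}{W(z)}=i\pi+\lim_n\sum_{|j|\le n}\frac1{z-X_j}=\sum_j\int_{j-1/2}^{j+1/2}\Big[\frac1{z-X_j}-\frac1{z-y}\Big]dy .$$

The $j$-th term is at most $\int_{|y-j|\le A+1/2}|z-y|^{-2}dy$ in modulus. Thus $|W'/W|\le B/\operatorname{Im}z$. In the $w$-plane, integrate this bound from $i$ up to the height $1+|w|$, then horizontally, then down to $w$. This gives (7).

For $\operatorname{Im}z\ge2A+1$, expanding the logarithm of each factor gives

$$\log W(z)=-\sum_j\frac{u_j}{z-j}+O\Big(\frac1{\operatorname{Im}z}\Big).\tag{8}$$

For $z=x+\tau w$ and $\tau\to\infty$, the sequence $j/(z-j)$ has uniformly bounded variation and tends to zero termwise. By (3) and summation by parts, the series in (8) tends to zero. ∎

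## 4. Accuracy of splines of high order

By (5), $\sigma_k^2(x)$ is the mean-square error of the spline when $f^{(k)}$ is white noise. It is the counterpart for an infinite grid of the limiting kriging error $\sigma_0^2(x)$ in [5]. Put

$$\gamma(w)=\operatorname{sech}(\pi w/4),\qquad v_x(y)=G(y)\gamma(w),\qquad Z_k(x)=|G(x)/W(x+i\tau)| .$$

**Theorem 2** *Under (3), for every $x$, as $k\to\infty$,*

$$\sigma_k^2(x)=\frac{\pi^{1-2k}}{2k}\,[G^2(x)+o(1)],\qquad \|g_x-\lambda_kG(x)v_x\|_k^2=o(\lambda_k).$$

The proof uses two lemmas.

**Lemma 3** *There are numbers $\varepsilon_k(x)\to0$, with $\varepsilon_k(x)\le C(1+|W(x+i\tau)|)$, such that for all $\omega$*

$$\Big|\frac{i\,e^{i(\omega-\pi)x}}{2\tau}\,\hat v_x(\omega)-\operatorname{sech}2t\Big|\le\varepsilon_k(x)\,e^{-t-|t|/2}.\tag{9}$$

*Moreover, $\lambda_k\|v_x\|_k^2\to1$ and $\lambda_k\|v_x\|_*^2\le C|W(x+i\tau)|^2$.*

*Proof.* By (7) and the monotonicity of $|G|$, the function $G$ grows at most polynomially in horizontal strips. So $v_x$ and $e^{\pm aw}v_x$ belong to $\mathscr H_k$. For $0<b<2$, a shift of the contour gives

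$$\hat v_x(\omega)=-\frac{i\tau}2e^{-i(\omega-\pi)x}\int_{\operatorname{Im}w=-b}W^*(x+\tau w)\gamma(w)e^{-itw}dw.\tag{10}$$

With $W^*$ replaced by $1$, the integral is $\hat\gamma(t)=4\operatorname{sech}2t$. On the contour $|e^{-itw}|=e^{-bt}$. Take $b=3/2$ for $t\ge0$ and $b=1/2$ for $t<0$. Then (9) follows from Lemma 2 and dominated convergence.

Since $(1+t/k)^k\le e^t$ for $t\ge-k$, it follows that

$$\lambda_k\|v_x\|_k^2=\frac2\pi\int_{-k}^\infty\Big(1+\frac tk\Big)^{2k}\Big|\frac{\hat v_x(\omega)}{2\tau}\Big|^2dt\ \to\ \frac2\pi\int e^{2t}\operatorname{sech}^22t\,dt=1 .$$

Finally, let $\epsilon\in\{0,\pm a\}$. Formula (10) with $e^{\epsilon w}\gamma$ in place of $\gamma$, together with (7), bounds the Fourier transform of $e^{\epsilon w}v_x$ by $C\tau|W(x+i\tau)|e^{-t-|t|/2}$. This gives the last claim. ∎

**Lemma 4** *We have $\limsup_k\sigma_k^2(x)/\lambda_k\le G^2(x)$. Moreover, $\sigma_k^2(x)\le C\lambda_kZ_k^2(x)$ for all $x$ and all $k\ge k_0(A)$.*

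*Proof.* We may assume that $x$ is not a node. Let $\psi$ be a smooth even probability density supported in $[-T,T]$, and let $k\ge k_0=2T+B+2$. Put

$$\Lambda(w)=\int\psi(t)e^{itw}dt,\qquad M(t)=\int_{-\infty}^t\psi,\qquad \Theta(z)=\frac{G(x)\,\Lambda((z-x)/\tau)}{G(z)(z-x)} .$$

For every $n$ we have $|\Lambda(w)|\le C_{n,\psi}e^{T|\operatorname{Im}w|}(1+|w|)^{-n}$. By (7), for fixed $k$ and $x$,

$$\Theta(y+ib)=O\big(|b|^{-B-1}(1+|y|)^{-2}\big),\qquad 0<|b|\le1 .$$

So the boundary values of $\Theta$ are tempered distributions. Its poles are simple, with real residues, and hence

$$\frac{\Theta(y-i0)-\Theta(y+i0)}{2\pi i}=\delta_x+\sum_jc_j\delta_{X_j},\qquad c_j\in\mathbb R .$$

The Fourier transform of this distribution, taken with the kernel $e^{i\omega y}$, is

$$\ell(\omega)=\frac1{2\pi i}\Big(\int_{\operatorname{Im}z=-b}-\int_{\operatorname{Im}z=b'}\Big)\Theta(z)e^{i\omega z}dz,$$

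for any $b,b'>0$. Note that $|\ell|$ is even.

Let $\omega\ge0$. Since $T/\tau<\pi$, letting $b'\to\infty$ shows that the second integral is zero. Therefore, for any $b>0$,

$$|\ell(\omega)|=\frac{|G(x)|}\pi\left|\int_{\operatorname{Im}w=-b}\frac{e^{itw}\Lambda(w)}{W^*(x+\tau w)\,w}\,dw\right| .$$

Lemma 2 now gives three facts.

- For $t<-T$ we have $\ell=0$: let $b\to\infty$.
- For $t\ge-T$ we have $|\ell|\le C_\psi Z_k(x)(1+|t|)^{B+1}$: take $b=1/(1+|t|)$.
- For fixed $t$ we have $|\ell|\to2|G(x)|M(t)$: take $b=1$ and use $\int e^{itw}\Lambda(w)w^{-1}dw=2\pi iM(t)$.

For compactly supported $v\in\mathscr H_k$, mollification and the second fact give $v(x)=(2\pi)^{-1}\int\hat v\,\ell\,d\omega$. Such $v$ are dense in $\mathscr H_k$. By the Cauchy–Schwarz inequality,

$$\frac{\sigma_k^2(x)}{\lambda_k}\le\frac1{2\pi\lambda_k}\int\frac{|\ell(\omega)|^2}{\omega^{2k}}d\omega=\frac2\pi\int_{-T}^\infty|\ell|^2\Big(1+\frac tk\Big)^{-2k}dt .$$

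The last factor is at most $(1+t/k_0)^{-2k_0}$. With one fixed $\psi$, this proves the uniform bound. By dominated convergence, the right-hand side tends to $\frac8\pi G^2(x)\int M^2e^{-2t}dt$.

Now let $\psi$ run through normalized smooth truncations of $\operatorname{sech}^22t$. Then $M\to M_0=\frac12e^{2t}\operatorname{sech}2t$, and eventually $M\le2M_0$. Since $\int M_0^2e^{-2t}dt=\pi/8$, the lemma follows. ∎

*Proof of Theorem 2.* We have $v_x(x)=G(x)$. By the reproducing property and Lemma 3,

$$0\le\lambda_k^{-1}\|g_x-\lambda_kG(x)v_x\|_k^2=\frac{\sigma_k^2(x)}{\lambda_k}-G^2(x)+o(1).$$

By Lemma 4, the upper limit of the right-hand side is at most zero. Both claims follow. ∎

## 5. Minimax interpolation on jittered grids

Now let $X_j=j+u_j$, where the $u_j$ are independent, $|u_j|\le A$, and the law of $u_j$ is periodic in $j$ with period $N$. Assume that the nodes are almost surely distinct, independent of $f$, and observed. Choose the origin so that $\sum_{l=1}^N\mathbf Eu_l=0$. We call such a design a *jittered grid*.

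Degenerate $u_j$ are allowed, so every nonrandom periodic grid of density one is included. The law of the grid is fixed, and constants may now depend on it. Define

$$R(\bar f)=\sup_{f\in\mathscr F(m,L)}\frac1N\int_0^N\mathbf E[f(x)-\bar f(x)]^2dx,\qquad r_X(m,L)=\inf_{\bar f}R(\bar f),$$

where the infimum is over all measurable methods. For $S_k$ with $k>m$ we restrict the supremum to $k$ times differentiable processes. This only strengthens the lower bound stated for that case.

With $\bar X_l=\mathbf EX_l$ and $\rho_l^2=\operatorname{Var}u_l$, put

$$\varkappa=\frac1{2N}\int_0^N\prod_{l=1}^N\Big[2\cosh\frac{2\pi\rho_l}N-2\cos\frac{2\pi(x-\bar X_l)}N\Big]dx .$$

**Theorem 3** *For every jittered grid, as $m\to\infty$,*

$$r_X(m,L)=\frac L2\,\pi^{-2m}\,[\varkappa+o(1)].$$

*In particular, $\varkappa=\cosh2\pi\rho$ if the $u_j$ are identically distributed with variance $\rho^2$.*

To describe the splines, write $\prod_{l=1}^N(z-e^{2\pi i\bar X_l/N})=\sum_{n=0}^Np_nz^n$ and define

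$$\Psi(\theta)=4\,\theta^{2\theta}(1-\theta)^{2(1-\theta)},\qquad \Gamma(s)=\max_{N/2\le n<N}|p_n|^2\Big(\frac{2n}N-1\Big)^{2s}.$$

Here $0^0=1$, and $\Gamma=0$ if $N=1$. On $[1/4,1/2]$ the function $\Psi$ strictly decreases from $3\sqrt3/4$ to $1$. The function $\Gamma$ is non-increasing and tends to zero.

**Theorem 4** *For every jittered grid, as $m\to\infty$, uniformly over integers $m/2\le k\le m$,*

$$\frac{R(S_k)}{r_X(m,L)}=\max\Big\{\Psi\Big(\frac m{4k}\Big),\ \Gamma(2k-m)\Big\}+o(1).$$

*Uniformly over $k>m$, this ratio is at least $3\sqrt3/4-o(1)$. For $k<m/2$ the risk $R(S_k)$ is infinite.*

Thus splines of orders $k=k(m)$ are asymptotically minimax if and only if $k/m\to1/2$ and, for all large $m$, both $2k\ge m$ and $\Gamma(2k-m)\le1$ hold. Such orders always exist, with $k=m/2+O(1)$. For i.i.d. jitter one may take $k=\lceil m/2\rceil$. The usual choice $k=m$ has limiting efficiency $3\sqrt3/4\approx1.299$ on every jittered grid.

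The term $\Gamma$ can matter. For the grid with alternating steps $1\pm\delta$, we have $\varkappa=2-\cos\pi\delta$, $\Gamma(0)=4\sin^2(\pi\delta/2)$, and $\Gamma(s)=0$ for $s>0$. So, along even $m$, the degree $m-1$ is asymptotically minimax exactly when $\delta\le1/3$, while the degree $m+1$ always is.

We first compute the moments of the generating function. Condition (3) holds almost surely, by Kolmogorov's theorem for the centered parts of the series and Dirichlet's test for their means. Write $\langle U\rangle^2=N^{-1}\int_0^N\mathbf E|U(x)|^2dx$.

**Lemma 5** *For every $p>0$, the moments $\mathbf E|G(y)|^p$ and $\mathbf E|W(y+ib)|^{\pm p}$ are bounded uniformly in real $y$ and $b\ge1$. The function $\bar G=\mathbf EG$ is the generating function of the points $\bar X_j$, and*

$$\bar G(y)=\pm\frac12\prod_{l=1}^N2\sin\frac{\pi(y-\bar X_l)}N,\qquad\langle G\rangle^2=\frac\varkappa2,\qquad|\operatorname{Cov}(G(y),G(y'))|\le\frac C{1+|y-y'|}.$$

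*Proof.* In (8), the mean of the series is bounded, by summation by parts. Its centered part has bounded exponential moments by Hoeffding's lemma, since $\sum_j|z-j|^{-2}\le C$. This proves the claim about $W$ for $b\ge2A+1$, and (7) extends it to $b\ge1$. The claim about $G$ follows from $|G(y)|\le|G(y+i)|$.

The same bounds hold uniformly for the partial products defining $G$. So expectations may be taken factor by factor. Grouping the factors by residues modulo $N$ and using Euler's product gives the formula for $\bar G$.

Let $y_l^\pm$ be the roots of $(z-y)(z-y')+\rho_l^2=0$. For $j\equiv l \pmod N$,

$$\mathbf E(y-X_j)(y'-X_j)=(y_l^+-\bar X_j)(y_l^--\bar X_j).$$

The same grouping therefore gives

$$\mathbf E\,G(y)G(y')=\frac14\prod_{l=1}^N4\sin\frac{\pi(y_l^+-\bar X_l)}N\,\sin\frac{\pi(y_l^--\bar X_l)}N .$$

For $y=y'$ the roots are $y\pm i\rho_l$, which gives $\langle G\rangle^2=\varkappa/2$. For large $|y-y'|$ they differ from $y$ and $y'$ by $O(1/|y-y'|)$, which gives the covariance bound. ∎

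*Proof of Theorems 3 and 4.* Put $s=2k-m$. By (6),

$$R(S_k)=L\pi^{-2m}\sup_{\omega>0}\big\langle(\omega/\pi)^s\pi^{2k}\hat g_x(\omega)\big\rangle^2 .\tag{11}$$

In Steps 1–3, $k\to\infty$, and the estimates are uniform in $\omega>0$ and in integers $0\le s\le k$.

*Step 1: replacing $g_x$ by $\lambda_kG(x)v_x$.* Let $d=g_x-\lambda_kG(x)v_x$ and $\eta_k(x)=(\|d\|_k\|d\|_*/\lambda_k)^{1/2}$. By Lemmas 1, 3 and 4,

$$\eta_k(x)\le\lambda_k^{-1/2}\|d\|_*\le C\big[Z_k(x)+|G(x)W(x+i\tau)|\big].$$

The right-hand side is almost surely bounded in $k$, and by Lemma 5 each of its moments is bounded. By Theorem 2, $\eta_k(x)\to0$ almost surely. Hence $\eta_k\to0$ in $L^p([0,N]\times\mathbf P)$ for every finite $p$.

Taking geometric means of the weighted bounds in Lemma 1 and the corresponding unweighted bounds, we obtain

$$|d(y)|\le\sigma_k(y)e^{-a|w|/2}\sqrt{\lambda_k}\,\eta_k(x),\qquad \|d^{(k)}\|_{L^1}\le C\sqrt\tau\,\|e^{a|w|/2}d^{(k)}\|\le C\pi^{-k}\eta_k(x).$$

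Since $(\omega/\pi)^s\le1+(\omega/\pi)^k$, Lemma 4 gives

$$(\omega/\pi)^s\pi^{2k}|\hat d(\omega)|\le\pi^{2k}\|d\|_{L^1}+\pi^k\|d^{(k)}\|_{L^1}\le C\eta_k(x)\Big[1+\int Z_k(x+\tau w)e^{-a|w|/2}dw\Big].$$

The bracket has bounded moments, so the right-hand side tends to zero in the norm $\langle\cdot\rangle$. Thus $\pi^{2k}\hat g_x$ may be replaced in (11) by $G(x)\hat v_x/(2\tau)$.

*Step 2: averaging the jitter.* Let $\bar v_x(y)=\bar G(y)\gamma(w)$ and

$$U(x)=(\omega/\pi)^s\,\frac{\hat v_x(\omega)-\hat{\bar v}_x(\omega)}{2\tau}.$$

For $\omega\ge\pi$, apply (9) to both $G$ and $\bar G$; its proof does not use that the nodes are distinct. Since $(\omega/\pi)^s\le e^t$, this bounds $|U(x)|$ by the sum of the two corresponding numbers $\varepsilon_k(x)$. For $\omega\le\pi$, Lemma 5 gives

$$\mathbf E|U(x)|^2\le C\iint\frac{\gamma(w)\gamma(w')}{1+\tau|w-w'|}\,dw\,dw'\to0 .$$

In both cases $\langle U\rangle\to0$ and each moment of $U$ is bounded. By Hölder's inequality, $\langle GU\rangle\to0$. So $v_x$ may be replaced by $\bar v_x$.

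*Step 3: the main term.* The function $\bar G$ is a trigonometric polynomial with frequencies $\nu_n=\pi(2n/N-1)$, $0\le n\le N$, and coefficients of modulus $|p_n|/2$. Hence $(\omega/\pi)^s\hat{\bar v}_x(\omega)/(2\tau)$ is a sum of $N+1$ terms with moduli

$$J_n(\omega)=|p_n|(\omega/\pi)^s\operatorname{sech}[2\tau(\omega-\nu_n)]\le2|p_n|e^{-\tau|\omega-\nu_n|}.$$

The inequality holds because $(\omega/\pi)^s\le e^{\tau(\omega-\pi)_+}$ and $\nu_n\le\pi$. So at each $\omega$ only the nearest $\nu_n$ matters, and the terms with $\nu_n<0$ are negligible.

For $0\le\nu_n<\pi$, the functions $(\omega/\pi)^s$ are uniformly Lipschitz near $\nu_n$. Therefore $\sup J_n=|p_n|(\nu_n/\pi)^s+o(1)$. For $n=N$ we have $p_N=1$, and

$$\sup_\omega J_N^2=\sup_te^{2st/k}\operatorname{sech}^22t+o(1).$$

Put $\theta=m/(4k)$ and $q=1/(1+e^{4t})$. The function under the last supremum equals $4q^{2\theta}(1-q)^{2-2\theta}$. Its maximum is $\Psi(\theta)$, attained at $q=\theta$, that is, at some $t\ge0$.

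The moduli $J_n$ do not depend on $x$, and $\langle G\rangle^2=\varkappa/2$. We have thus proved that, uniformly in $m/2\le k\le m$,

$$R(S_k)=\frac L2\pi^{-2m}\varkappa\,\Big[\max\Big\{\Psi\Big(\frac m{4k}\Big),\Gamma(2k-m)\Big\}+o(1)\Big].\tag{12}$$

*Step 4: the other orders.* If $k>m$, restrict the supremum in (11) to $\omega\ge\pi$ and use $s\ge k$. Steps 1–3 with $s=k$ then give

$$R(S_k)\ge\frac L2\pi^{-2m}\varkappa\,[\Psi(1/4)-o(1)].$$

If $k<m/2$, apply (5) to $P(y)=y^{2k}$:

$$P(x)-S_kP(x)=(-1)^k(2k)!\,\hat g_x(0).$$

Between consecutive nodes $S_kP$ has degree at most $2k-1$. So $\hat g_x(0)\ne0$ for almost every $x$. Since $s<0$, Fatou's lemma as $\omega\to0$ shows that (11) is infinite.

*Step 5: the minimax lower bound.* Define $\tau,w,t$ with $k=m$. Take $\psi$ and $\Lambda$ as in the proof of Lemma 4, now with a small $T$. Let $f$ be the Gaussian process whose even spectral density is given for $\omega\ge0$ by

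$$F(\omega)=\frac{L\tau\pi^{-2m}}{2(1+T)e^{2T}}\,\big[\psi(t)+Te^{-t}\big]\mathbf 1\{t\le T\}.$$

From $(1+t/m)^{2m}\le e^{2t}$ we get $\int\omega^{2m}F\,d\omega\le L$, so $f\in\mathscr F(m,L)$.

Fix the nodes and put $v(y)=G(y)\Lambda(w)$. Formula (10) holds for $v$, with $\Lambda$ in place of $\gamma$ and any $b>0$. Letting $b\to\infty$ shows that $\hat v(\omega)=0$ for $t>T$. Taking $b=1/4$ shows that $|\hat v(\omega)|\le\pi\tau[\psi(t)+o(1)e^{-t/4}]$, uniformly in $t$. Hence

$$V=\frac1{4\pi^2}\int\frac{|\hat v|^2}F\,d\omega\le\frac{(1+T)e^{2T}\pi^{2m}}L\int_{-\infty}^T\frac{[\psi(t)+o(1)e^{-t/4}]^2}{\psi(t)+Te^{-t}}dt .$$

The last integral is at most $1+o(1)$.

Since $v$ vanishes at the nodes, for any finite set of coefficients $c_j$ we have

$$G(x)=v(x)=\frac1{2\pi}\int\hat v(\omega)\Big[e^{i\omega x}-\sum_jc_je^{i\omega X_j}\Big]d\omega .$$

By the Cauchy–Schwarz inequality, every linear estimate of $f(x)$ has conditional mean-square error at least $G^2(x)/V$. Because $f$ is Gaussian, the same bound holds for every measurable estimate. Fatou's lemma now gives

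$$\liminf_{m\to\infty}\pi^{2m}r_X(m,L)\ge\frac{L\langle G\rangle^2}{(1+T)e^{2T}} .$$

Letting $T\to0$ gives the lower bound in Theorem 3. The upper bound is (12) with $k/m\to1/2$ and $2k-m\to\infty$. Theorem 4 now follows from Theorem 3, (12) and Step 4. ∎

## 6. Conclusion

For large $m$, the gap between splines and minimax interpolation found in [5] comes from the choice of the order. On the equidistant grid, halving the order reduces it to a quantity of exact order $9^{-m}$ for all $m\ge4$. On every periodic grid with bounded independent jitter, a spline of order $m/2+O(1)$ is asymptotically minimax, and the irregularity of the grid costs the explicit factor $\varkappa$. The results for irregular grids concern the limit $m\to\infty$ with the law of the grid fixed. They give no rate of convergence and do not cover unbounded jitter.

## References

[1] F. Bachoc, *Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes*, arXiv:1301.4321.

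[2] T. Blu and M. Unser, *Quantitative Fourier analysis of approximation techniques, Part I*, IEEE Trans. Signal Process. (1999), vol. 47, 2783–2795.

[3] C. de Boor, *Odd-degree spline interpolation at a biinfinite knot sequence*, MRC Technical Summary Report 1666, 1976.

[4] J.-M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. (1973), vol. 34, 251–270.

[5] Yu. Golubev and E. Krymova, *Splines and stationary Gaussian processes*, conference paper.

[6] G. K. Golubev and E. A. Krymova, *On interpolation of smooth processes and functions*, Problems Inform. Transmission (2013), vol. 49, n. 2, 127–148.

[7] N. Levinson, *Gap and Density Theorems*, American Mathematical Society, New York, 1940.

[8] Yu. Lyubarskii and W. R. Madych, *The recovery of irregularly sampled band limited functions via tempered splines*, J. Funct. Anal. (1994), vol. 125, 201–222.

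[9] A. A. Melkman and C. A. Micchelli, *Spline spaces are optimal for $L^2$ $n$-width*, Illinois J. Math. (1978), vol. 22, 541–564.

[10] C. A. Micchelli, T. J. Rivlin and S. Winograd, *The optimal recovery of smooth functions*, Numer. Math. (1976), vol. 26, 191–200.

[11] M. S. Pinsker, *Optimal filtering of square-integrable signals in Gaussian noise*, Probl. Peredachi Inf. (1980), vol. 16, n. 2, 52–68.

[12] I. J. Schoenberg, *Cardinal Spline Interpolation*, SIAM, Philadelphia, 1973.

[13] A. Zaytsev and E. Burnaev, *Minimax error of interpolation and optimal design of experiments for variable fidelity data*, arXiv:1610.06731.
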